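# The Minimax Cost of Safe Active Learning with Noisy Rollouts in Time-Series Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Future safety in time-series active learning has been certified for noiseless rollouts, but the noise of a NARX model enters the next regressor and moves the system. We determine the cost of keeping the realized rollouts safe. Starting from a safe seed plan, a learner must avoid all violations with probability $1-\delta$ and recover the connected set of plans that keep margin $\epsilon$ on a sufficiently wide tube. Let $s$ be the gain from Gaussian transition noise to the regressors over $m$ steps. For small $\epsilon$, noisy safety measurements and polynomially many plans, the **logarithm** of the minimax number of rollouts is of order $s^2\epsilon^{-2/\nu}\log^2(1/\epsilon\delta)$ for $\nu$-Hölder safety functions. It is of order $(s/\ell)^2\log(1/\epsilon\delta)$ for squared exponential classes with length scale $\ell\le s$. The bounds on this logarithm match up to a factor $(m\log\kappa)^2$, where $\kappa$ is a condition number of the plant. The lower bounds hold for known dynamics and arbitrary feedback. The upper bounds hold for unknown Lipschitz dynamics, given resets and known gain bounds. For unstable plants with dead time $m$, the cost is doubly exponential in $m$. For Lipschitz safety functions measured exactly along a chain of plans, Gaussian isoperimetry gives the exact leading constant as $\delta\to0$.

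## 1 Introduction

Safe active learning collects data from a system without violating an unknown constraint. In a time-series model, the harm done by an input may appear several steps later, when nothing can prevent it. Park et al. [13] call such inputs $m$-step dead ends. They give a certificate that excludes them, and show that it eventually accepts every input with margin $\epsilon$. Their data budget can be exponential in $m$.

That analysis concerns noiseless rollouts and assumes that the observations needed for certification can be collected. In a nonlinear autoregressive exogenous (NARX) model, however, each noisy output becomes part of the next regressor. The learner chooses where to aim, and the noise decides where the system goes. This leaves a basic question open: how much data does recovery need when the rollouts that actually occur must be safe?

An informal calculation suggests the answer. Consider a pressure line with a dead time. Suppose that smoothness lets the learner predict the constraint only a distance $h$ beyond the pressures it has measured, and that noise of size $s$ accumulates before an input takes effect. An experiment is informative if it passes the measured range, and may be fatal if it passes it by more than $h$. If the learner aims $z$ standard deviations short, about a fraction $e^{-zh/s}$ of the informative experiments may be fatal. Safety therefore requires $z\approx(s/h)\log(1/\delta)$, and then only one experiment in about $e^{z^2/2}$ is informative.

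We turn this calculation into matching bounds. Our contributions are as follows:

- We prove lower bounds for all learners (Theorem 1). With Gaussian noise and a Hölder safety function, the worst-case cost is exponential in a power of $1/\epsilon$. This holds for every plant whose candidates reach beyond the seed's tube. For the squared exponential kernel and a plant with dead time, the cost is at least of order $(c/\epsilon^2\delta)^{2s^2/\ell^2}$.
- We give a learner for unknown Lipschitz dynamics whose exponent matches up to a factor $(m\log\kappa)^2$ (Theorem 2 and Corollary 1). It uses resets and known gain bounds, and needs no observation condition.
- For exact measurements of an $L$-Lipschitz safety function along a chain of plans, we find the exponent $(1+o(1))\,s^2L^2\log^2(1/\delta)/(2\epsilon^2)$ as $\delta\to0$ (Theorem 3). It involves the window lengths only through $s$.
- We show that the minimax cost is doubly exponential in the dead time of an unstable plant (Corollary 2). Even with bounded noise, it is at least exponential in the dead time of a known integrator (Proposition 1).

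## 2 Related Work

GP-based safe exploration expands a certified set from a seed [19, 21], and has been adapted to time series [20, 23] and to dead ends [13]. Yang et al. [22] study the largest explorable zone of a deterministic system, and Shinde et al. [16] give an exploration algorithm for stochastic transitions. ActSafe [1] allows Gaussian noise, but constrains the expected cost of each episode rather than the probability of ever failing.

The closest guarantee is that of Prajapat et al. [14], who explore a connected set of safe policies under bounded noise. Their tolerance must exceed a multiple of the noise amplitude, and their lower bound is a polynomial one inherited from GP bandits. We treat margins far below the noise level, where the cost changes in kind. Saligrama [15] studies how the information available before an irreversible commitment limits safe adaptation. Liu et al. [11] prove exponential horizon dependence for sampling-based reachability, where the samples need not be safe. To our knowledge, no earlier work shows that transition noise and safety together force an exponential cost, or determines its exponent.

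Several ideas come from elsewhere. The overshoot of record values is classical in extreme value theory [8], and inferring crashes from near misses is an established practice in traffic safety [17]. The variance $s_m^2$ below is Åström's minimum control variance [2]. We also use change of measure at a stopping time [9], residual constraints on local averages [7], and Gaussian isoperimetry [4, 18].

## 3 Preliminaries

**Noisy rollouts.** Each round starts from the same known history and runs for $m$ transitions:
$$y_{j+1}=f(x_j)+\sigma\xi_{j+1},\qquad x_j=(y_j,\dots,y_{j-d_y+1},u_j,\dots,u_{j-d_u+1}).$$
For $1\le j\le m$, the learner observes $y_j$ and $y_j^g=g(x_j)+\sigma_g\zeta_j$. All $\xi_j$ and $\zeta_j$ are independent standard normal variables, unless stated otherwise. A *violation* occurs if $g(x_j)<0$ for some $1\le j\le m$. The learner may choose any real inputs, using feedback and randomization.

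A *plan* is a sequence $\mathbf u=(u_0,\dots,u_m)$. We write $x_j(\mathbf u,\xi)$ for its regressors under the noise $\xi\in\mathbb R^m$. Norms are Euclidean, $W$ is a standard normal variable, and $\Psi(z)=\mathbb P(W>z)$.

**Assumption 1** (Plant). *The map $f$ is $L_f$-Lipschitz, and for $1\le j\le m$,*
$$\|x_j(\mathbf u,\xi)-x_j(\mathbf u',\xi')\|\le s\|\xi-\xi'\|+\Gamma\|\mathbf u-\mathbf u'\|.$$
*The constants $\sigma,\sigma_g,L_f,s,\Gamma$ are known.*

Such constants always exist for Lipschitz $f$. For example, the error recursion of [13] allows $s^2=\sigma^2\sum_{i<m}(1+L_f)^{2i}$. Since $x_1$ contains $y_1$, we have $s\ge\sigma$. We define the condition number $\kappa=11(1+L_f\sqrt{d_y})\,s/\sigma$.

**A plant with dead time.** Let $\mathsf P(a,m)$ be the plant
$$y_{j+1}=ay_j+u_{j-m+1}+\sigma\xi_{j+1},$$
with zero initial history, $d_y=1$ and $d_u=m$. Put $s_j^2=\sigma^2\sum_{i<j}a^{2i}$. Whatever the learner does, $y_j\sim\mathcal N(0,s_j^2)$ for $j<m$, and $y_m\sim\mathcal N(u_0,s_m^2)$ given $u_0$. Assumption 1 holds with $s=s_m$, $\Gamma=1$ and $L_f=\sqrt{1+a^2}$.

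**Assumption 2** (Safety function). *The function $g$ belongs to a known class $\mathcal G$ of one of two kinds. Each is defined through the restrictions $\phi(t)=g(x+tv)$ with $\|v\|=1$.*

- *Hölder class $\mathcal H(\nu,L)$, $\nu\ge1$. Every $\phi$ is $L$-Lipschitz, and with $k=\lceil\nu\rceil$, the derivative $\phi^{(k-1)}$ is $(\nu-k+1)$-Hölder with constant $L$.*
- *Squared exponential class $\mathcal S(\ell,B)$. Every $\phi$ satisfies $|\phi^{(k)}|\le B(\sqrt2/\ell)^k\sqrt{k!}$ for all $k\ge1$. Here we put $L=\sqrt2B/\ell$.*

The class $\mathcal H(1,L)$ is the Lipschitz class. Now let $g$ have norm at most $B$ in the RKHS of $\exp(-\|x-x'\|^2/2\ell^2)$, in any subset of the coordinates. The reproducing property gives $|\phi^{(k)}|\le B\ell^{-k}\sqrt{(2k-1)!!}$. Hence $g$ plus any constant belongs to $\mathcal S(\ell,B)$.

**Interior recovery.** Let $U^{\rm cand}$ be a set of at most $N$ plans. As in [13], $U^{\rm true}$ consists of the candidates with $g(x_j(\mathbf u,0))\ge0$ for all $j$. A candidate is *$(\epsilon,R)$-interior* if $g\ge\epsilon$ within distance $R$ of every $x_j(\mathbf u,0)$. We call $R$ the *clearance*. The case $R=0$ is the interior used in [13].

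Two candidates are *adjacent* if $\Gamma\|\mathbf u-\mathbf u'\|\le\epsilon/(2L)$. The learner is given an interior *seed* plan. Let $U^*$ be the connected component of the seed among the interior candidates.

**Definition 1** (Safe recovery). *A learner solves the recovery problem in $T$ rounds if the following holds for every admissible $(f,g)$ whose seed is interior. With probability at least $1-\delta$, it commits no violation, stops within $T$ rounds, and outputs a set $\hat U$ with $U^*\subseteq\hat U\subseteq U^{\rm true}$.*

## 4 Noise-Aware Safe Active Learning

Before moving to a new plan, the learner must know that it can run that plan $n$ times without failing. Its evidence is $n$ runs of a neighboring plan. It must therefore use $n$ runs to certify a failure probability well below $1/n$. Extrapolating beyond the observed regressors makes this possible.

**Extrapolation range.** We set
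$$
(k,h)=\begin{cases}\big(\lceil\nu\rceil,\ (\epsilon/8L)^{1/\nu}\big)&\text{for }\mathcal H(\nu,L),\\[2pt] \big(\lceil\log(8B/\epsilon\delta)\rceil,\ \ell\sqrt k/7\big)&\text{for }\mathcal S(\ell,B),\ \epsilon\le B.\end{cases}
$$

**Lemma 1** (Extrapolation). *Let $\phi$ be the restriction of $g-\tilde g$ to a line, where $g,\tilde g\in\mathcal G$. The polynomial interpolating $\phi$ at any $k$ distinct nodes in $[0,h]$ differs from $\phi$ by at most $\epsilon/4$ on $[0,h]$.*

**Parameters.** Let $C_0$ be a sufficiently large absolute constant, and put
$$A=2+m+\frac{Ls+\sigma_g}{\epsilon}+\frac sh,\qquad \Lambda=C_0\Big(mk\log\kappa+m\log A+\log\frac N\delta\Big),\qquad Z=\frac{\Lambda s}{h},$$
$$n=\big\lceil e^{Z^2/2-\Lambda/8}\big\rceil,\qquad n_0=e^{0.07\Lambda},\qquad \eta=\frac{\epsilon}{4\kappa^k},\qquad r=\min\Big\{\frac{\eta}{16Ls},\frac h{4s}\Big\}.$$

**Algorithm 1** (Tube test). Choose an untested candidate that is the seed or is adjacent to an accepted plan, and process it as follows.

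1. Run it $n$ times. Let $x_j^i$ be the regressor at step $j$ of run $i$.
2. Form the groups $I_{ij}=\{i':\|x_j^{i'}-x_j^i\|\le2sr\}$. Say that $\tilde g$ *fits* if, on every group of size at least $n_0$, the step-$j$ residuals $y^g-\tilde g(x)$ have average at most $\eta/4$ in absolute value.
3. Accept the plan if some $\tilde g\in\mathcal G$ fits and satisfies $\tilde g\ge\epsilon$ within distance $2h$ of every $x_j^i$.

Repeat until no such candidate remains, and output the accepted plans.

The test only asks for one safe function that explains the data. It is sound because the runs cover a smaller tube, on which all functions that fit must nearly agree.

**Exact measurements.** Call $U^{\rm cand}$ a *chain* if its plans are ordered from the seed and exactly the consecutive ones are adjacent. Call a rollout a *near miss* if $\min_jg(x_j)<\epsilon$. When $\sigma_g=0$, the learner can recognize near misses.

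**Algorithm 2** (First near miss). Put $z_+=(sL/\epsilon)\log(3/\delta)$ and $n_+=\lceil\log(3/\delta)/\Psi(z_+)\rceil$. Run the plans of the chain in order, $n_+$ times each, and stop after the first near miss. Output the plans that completed $n_+$ runs without one.

## 5 Theoretical Results

### 5.1 Lower bounds

Assume that $\delta\le1/8$ and $M:=\sigma_g^2/(108\,\delta\epsilon^2)\ge e^8$. Define a width $w$ and an exponent $E(\varsigma)$ as follows, where $C_\nu$ depends only on $\nu$.

| Class | Restriction | $w$ | $E(\varsigma)$ |
|---|---|---|---|
| $\mathcal H(\nu,L)$ | $\epsilon\le L$ | $C_\nu(\epsilon/L)^{1/\nu}$ | $\varsigma^2\log^2M/(32w^2)$ |
| $\mathcal S(\ell,B)$ | $\epsilon\le B/8$ | $\ell$ | $2\varsigma^2\log M/\ell^2$ |

**Theorem 1** (Cost of safety under noise). *Under these conditions, let a learner that knows $f$ solve the recovery problem in $T$ rounds, at any clearance $R\ge0$.*

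*(a) Consider any plant, and let $w\le\sigma$. Suppose that some candidate connected to the seed has a noiseless output exceeding all noiseless outputs of the seed by at least $R+3w$. Then*
$$mT\ge\frac{\sigma_g^2}{16\epsilon^2}\,e^{E(\sigma)}.$$

*(b) Consider $\mathsf P(a,m)$ with $w\le s_m$, and put $b=\max\{R+3w,\ 2s_m\sqrt{E(s_m)+6+\log m}\}$. There is a set of $\lceil2Lb/\epsilon\rceil+1$ candidates for which*
$$T\ge\frac{\sigma_g^2}{16\epsilon^2}\,e^{E(s_m)}.$$

*(c) In (b), suppose also that $m\ge2$, $w\le s_{m-1}$ and $R+3w\le s_{m-1}\sqrt{E(s_m)}$. Then no learner solves the problem, whatever its budget.*

The proof is given in Appendix A. It compares two safety functions that depend only on the newest output. In the squared exponential case, each is a constant plus an RKHS element of norm at most $B$ in that output.

Part (c) shows that a positive clearance is necessary. Under its hypotheses, the interior with $R=0$ cannot be recovered safely. This does not contradict [13], where safety refers to noiseless rollouts.

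**Remark 1** (Model learning and resets). The bounds in (a) and (b) also apply to a safe learner that only wants to observe one output within distance $w$ of the target value, with probability $1-\delta$. Thus they also limit learning $f$ there. Appendix A.2 extends (b) to a single trajectory without resets.

### 5.2 Upper bound and minimax cost

**Theorem 2** (Safe interior recovery). *Suppose that Assumptions 1 and 2 hold, that $h\le s\sqrt\Lambda$, and that $R\ge3\Lambda s^2/h$. Then Algorithm 1 solves the recovery problem in at most*
$$\exp\Big(\frac{\Lambda^2s^2}{2h^2}\Big)$$
*rounds. On the same event, every accepted plan satisfies $g(x_j(\mathbf u,\xi))\ge\epsilon/2$ for all $j$ and all $\|\xi\|\le Z$.*

The proof is given in Appendix B. The condition $h\le s\sqrt\Lambda$ holds if $\epsilon\le8Ls^\nu$ in the Hölder case, and if $\ell\le s$ in the squared exponential case.

Let $T^*$ be the least budget that suffices for every set of at most $N$ candidates at clearance $R=3\Lambda s^2/h$. Here the unknown plant ranges over all plants satisfying Assumption 1 with the constants and window lengths of $\mathsf P(a,m)$.

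**Corollary 1** (Minimax cost). *Fix $a$, $m$, $\sigma>0$, $\sigma_g>0$ and the class, with $\ell\le s$ in the squared exponential case. Let $\delta\le1/8$ and $N=\lceil(\epsilon\delta)^{-3}\rceil$. For all sufficiently small $\epsilon$,*
$$c\,s^2\,\Xi\ \le\ \log T^*\ \le\ C\,(m\log\kappa)^2\,s^2\,\Xi,\qquad \Xi=\begin{cases}(L/\epsilon)^{2/\nu}\log^2(1/\epsilon\delta)&\text{for }\mathcal H(\nu,L),\\ \ell^{-2}\log(1/\epsilon\delta)&\text{for }\mathcal S(\ell,B).\end{cases}$$
*The constants $c,C>0$ depend at most on $\nu$.*

The proof is given in Appendix D. Finite smoothness makes the cost exponential in a power of $1/\epsilon$. The squared exponential class keeps it polynomial, but the degree of the polynomial grows with $s^2/\ell^2$. In neither case is the cost logarithmic in $1/\delta$.

### 5.3 The exact exponent

In this subsection $\mathcal G=\mathcal H(1,L)$ and $\sigma_g=0$. We replace the requirement $\hat U\subseteq U^{\rm true}$ by its stochastic counterpart: each plan in $\hat U$ has violation probability at most $\delta$ in one rollout.

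**Theorem 3** (Sharp cost along a chain). *Let $\delta\le1/8$ and $\epsilon\le sL$.*

*(a) Let the plant satisfy Assumption 1, let the candidates form a chain, and let $R\ge s\big(\sqrt m+\sqrt{2\log(3Nn_+/\delta)}\big)$. Then Algorithm 2 solves the problem in $Nn_+$ rounds.*

*(b) Consider the known plant $\mathsf P(a,m)$, and suppose that $z_-:=(sL/\epsilon)\log(1/4\delta)-2\ge0$. For every $R$ there is a chain of at most $6+(2L/\epsilon)\max\{R,\ s(z_-+\sqrt{2\log m})\}$ plans on which every learner needs at least $1/(4\Psi(z_-))$ rounds.*

*In particular, fix $a,m,\sigma,L,\epsilon$. For chains of at most $N=\lceil\log^2(1/\delta)\rceil$ plans, at the smallest clearance allowed in (a), the minimax budget satisfies*
$$\log T=(1+o(1))\,\frac{s^2L^2}{2\epsilon^2}\,\log^2\frac1\delta\qquad(\delta\to0).$$

The proof is given in Appendix C. Algorithm 2 builds no model and does not cover the regressor space. Isoperimetry shows that a plan which rarely fails has near misses far more often than failures, whatever the dynamics. Half-spaces are the extremal case, and the lower bound realizes them. At this order, knowing the dynamics gives no minimax advantage.

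## 6 Examples

**Unstable plants.** For $|a|>1$, the gain $s_m$ grows like $|a|^m$, and it appears in the exponent.

**Corollary 2** (Horizon dependence). *Fix $|a|>1$, $\sigma$, $\sigma_g$, the class, and $\epsilon,\delta$ as at the start of Section 5.1. Let $N=\lceil s_m^3\rceil$. As $m\to\infty$,*
$$\log\log T^*=2m\log|a|+O(\log m).$$

**Other noise laws.** The obstruction does not depend on Gaussian tails.

**Proposition 1.** *Consider the setting of Section 5.3 with $\delta\le1/16$, a known plant and any clearance $R$.*

*(a) Let the plant be $\mathsf P(1,m)$ with transition noise uniform on $[-\sigma,\sigma]$, and let $\epsilon\le L\sigma/4$. Some chain requires at least $\frac14e^{m/32}$ rounds.*

*(b) Let the plant be $\mathsf P(a,1)$ with Laplace transition noise of scale $\sigma$, and let $\epsilon\le L\sigma\log(1/4\delta)$. For some chain, no finite budget suffices.*

**Both noise and safety are needed.** If $\sigma=0$, run each plan $O((1+\sigma_g^2/\epsilon^2)\log(Nm/\delta))$ times, in the order of Algorithm 1, and accept it if all average measurements exceed $3\epsilon/4$. This solves the problem safely.

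Suppose instead that violations are allowed on the known plant $\mathsf P(a,m)$. Each output lands within $\epsilon/4L$ of its noiseless value with probability at least of order $\min\{1,\epsilon/Ls\}$. Averaging over those runs achieves recovery with only $O(1+Ls/\epsilon)$ times as many rollouts.

## 7 Conclusion

When transition noise exceeds the distance over which the safety function can be predicted, a safe learner must wait for rare excursions to reveal what lies ahead. We determined the order of the resulting exponent for Hölder and squared exponential classes, and its leading constant for exact Lipschitz measurements along a chain. The exponent is governed by the noise that accumulates before an input can take effect.

**Limitations.** The bounds are worst-case over the safety class, and particular systems can be much easier. With noisy measurements, a factor $(m\log\kappa)^2$ remains between the two exponents. The upper bounds assume Gaussian noise, resets and known gain bounds. Algorithm 1 solves a convex feasibility problem over a function class, and we make no claim about its computational efficiency.

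## A Proof for Theorem 1

**The two hypotheses.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put
$$\Delta(y)=4\epsilon\,\chi(y/w)\ \ \text{(Hölder case)},\qquad \Delta(y)=4\epsilon\,e^{-y^2/2\ell^2}\ \ \text{(squared exponential case)}.$$

In the first case, choose $C_\nu$ so large that $\Delta\in\mathcal H(\nu,L/2)$. This is possible because $\epsilon w^{-\nu}=LC_\nu^{-\nu}$ and $\epsilon/w\le L/C_\nu$. In the second case, $\Delta$ has RKHS norm $4\epsilon\le B/2$. In both cases, a constant minus at most two translates of $\Delta$, applied to the newest output $y$, lies in $\mathcal G$. Moreover,
$$\Delta>2\epsilon\ \text{ on }[-w,w],\qquad \Delta(y)\le\epsilon/2\ \text{ for }|y|\ge3w,\qquad \Delta(y)^2\le16e^4\epsilon^2e^{-y^2/w^2}.\tag{1}$$

Let $g_0=2\epsilon$, $g_1=g_0-\Delta(y-b)$ and $D=\{|y-b|\le w\}$. By (1), $g_1<0$ on $D$. Put $K=54\epsilon^2M=\sigma_g^2/(2\delta)$.

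*Proof of (a).* Let $b$ be the noiseless output in the hypothesis, and call its candidate the *target*. The seed is interior under both functions, by (1). The target lies in $U^*$ under $g_0$ and outside $U^{\rm true}$ under $g_1$.

Given the past, each new output is normal with variance $\sigma^2$. By Lemma 3, the hypothesis of Lemma 2 holds for single transitions, with $K'=K$ and $\iota=12\epsilon^2e^{-E(\sigma)}$. Hence $\sigma_g^2/2+mT\iota\ge2\sigma_g^2$, which gives the claim. ∎

*Proof of (b).* Take the candidates $(u_0,0,\dots,0)$ with $u_0$ equally spaced from $0$ to $b$. The seed has $u_0=0$ and the target has $u_0=b$. Since $b\ge R+3w$, they have the same properties as in (a).

Write $E=E(s_m)$. For $j<m$, the last bound in (1) and the identity (3) below give
$$\mathbb E\,\Delta(y_j-b)^2\le16e^4\epsilon^2e^{-b^2/3s_m^2}\le\frac{4\epsilon^2}{m}e^{-E}.$$
For $j=m$, apply Lemma 3 with $\varsigma=s_m$. Given the past and $u_0$, each round therefore satisfies
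$$\mathbb E\sum_{j=1}^m\Delta(y_j-b)^2\le K\,\mathbb P(|y_m-b|\le w)+\iota,\qquad \iota=16\epsilon^2e^{-E}.\tag{2}$$
Lemma 2, applied to whole rounds, gives $T\ge\sigma_g^2/\iota$. ∎

*Proof of (c).* Subtract $\Delta(y+R+3w)$ from both functions, and add $\{|y+R+3w|\le w\}$ to $D$. By (1), the seed and target keep their properties.

No input affects $y_{m-1}$. By (4) below, every round enters $D$ with conditional probability at least
$$p_0=0.48\,\frac{w}{s_{m-1}}\exp\Big(-\frac{(R+3w)^2}{2s_{m-1}^2}\Big).$$
In both classes $E\ge2s_m^2/w^2\ge2\log(s_{m-1}/w)$. The hypothesis on $R$ then gives $p_0\ge0.48e^{-E}$, so $Kp_0\ge\iota$.

The right side of (2) is thus at most $2K$ times the probability of entering $D$. Lemma 2 with $K'=2K$ and $\iota=0$ gives $\sigma_g^2\ge2\sigma_g^2$, a contradiction. ∎

### A.1 Auxiliary lemmas for Theorem 1

**Lemma 2** (Testing without failing). *Let the seed be interior under $g_0$ and $g_1$. Let some target lie in $U^*$ under $g_0$ and outside $U^{\rm true}$ under $g_1$, and let $D\subseteq\{g_1<0\}$. Divide the experiment into blocks. Suppose that each block satisfies, conditionally on the past,*
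$$\mathbb E\sum_{x\text{ in the block}}(g_0-g_1)^2(x)\le K'\,\mathbb P(\text{the block enters }D)+\iota.$$
*If $\delta\le1/8$ and a learner solves the problem in $T'$ blocks, then $K'\delta+T'\iota\ge2\sigma_g^2$. If $\iota=0$, this also holds for a learner with no fixed budget.*

*Proof.* Let $\mathbb P_0$ and $\mathbb P_1$ be the two laws. Let $\tau$ be the smallest of $T'$, the learner's last block, and the first block entering $D$. Let $\mathcal B$ be the event that, by the end of block $\tau$, the system has entered $D$ or the learner has output a set containing the target.

Under $g_1$, the event $\mathcal B$ implies failure. Under $g_0$, success implies $\mathcal B$. So $\mathbb P_1(\mathcal B)\le\delta$ and $\mathbb P_0(\mathcal B)\ge1-\delta$. By Pinsker's inequality, the stopped laws satisfy $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge2(1-2\delta)^2>1$.

The laws differ only in the means of the safety measurements. The chain rule gives
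$$2\sigma_g^2\,\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=\mathbb E_1\sum_{t\le\tau}\ \sum_{x\text{ in block }t}(g_0-g_1)^2(x)\le K'\,\mathbb P_1(\text{enter }D\text{ by }\tau)+T'\iota\le K'\delta+T'\iota.$$
Here we used that at most one block up to $\tau$ enters $D$. For the last claim, let $T'\to\infty$, so that $\mathbb P_0(\mathcal B)\ge1-\delta-o(1)$. ∎

The proof uses the output only through the two bounds on $\mathcal B$. Taking $\mathcal B$ to be entry into $D$ proves the first claim of Remark 1.

**Lemma 3** (Information costs risk). *For $\varsigma\ge w$ and every $v\in\mathbb R$,*
$$\mathbb E\,\Delta(v+\varsigma W)^2\le K\,\mathbb P(|v+\varsigma W|\le w)+12\epsilon^2e^{-E(\varsigma)}.$$

*Proof.* Write $\mathcal I$ for the expectation and $\mathcal R$ for the probability. We use the Gaussian integral
$$\mathbb E\,e^{-(v+\varsigma W)^2/w^2}=\frac{w}{\sqrt{w^2+2\varsigma^2}}\,e^{-v^2/(w^2+2\varsigma^2)}.\tag{3}$$
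Symmetrizing the density on $[-w,w]$ and using $\cosh\ge1$ gives
$$\mathcal R\ge\frac{2w}{\sqrt{2\pi e}\,\varsigma}\,e^{-v^2/2\varsigma^2}.\tag{4}$$

*Hölder case.* Since $\Delta$ is supported in $[-2w,2w]$,
$$\mathcal I\le16\epsilon^2\,\frac{4w}{\sqrt{2\pi}\,\varsigma}\,e^{-v^2/2\varsigma^2+2w|v|/\varsigma^2}\le54\epsilon^2e^{2w|v|/\varsigma^2}\,\mathcal R.$$
This is at most $K\mathcal R$ when $|v|\le v_0:=\varsigma^2\log M/(2w)$. Since $\log M\ge8$, we have $v_0\ge4w$. For $|v|>v_0$, it follows that
$$\mathcal I\le16\epsilon^2\,\Psi\big(v_0/2\varsigma\big)\le8\epsilon^2e^{-v_0^2/8\varsigma^2}=8\epsilon^2e^{-E(\varsigma)}.$$

*Squared exponential case.* Put $X=v^2/(\ell^2+2\varsigma^2)$. By (3), $\mathcal I\le8\sqrt2\,\epsilon^2(\ell/\varsigma)e^{-X}$. If $X>E(\varsigma)$, this is at most $12\epsilon^2e^{-E(\varsigma)}$. Otherwise, (4) and the identity $v^2/2\varsigma^2-X=X\ell^2/2\varsigma^2$ give
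$$\mathcal I\le24\epsilon^2e^{X\ell^2/2\varsigma^2}\,\mathcal R\le24\epsilon^2M\,\mathcal R\le K\mathcal R.\qquad∎$$

### A.2 A single trajectory

Run $\mathsf P(a,m)$ without resets for at most $T$ transitions. Violations in the $m$ steps after the learner stops also count, because those outputs are already committed. Then (b) holds with $M$ replaced by $M/m$, provided that $M/m\ge e^8$.

Indeed, for $t\ge m$, the output $y_t$ is normal with variance $s_m^2$ given the history through $u_{t-m}$. The steps $t<m$ are handled as before. Define $\tau$ as in Lemma 2, in single transitions. Bound the indicator of $\{t\le\tau\}$ by that of $\{\tau>t-m\}$, which is known at time $t-m$. Lemma 3, with $K/m$ in place of $K$, gives
$$2\sigma_g^2\,\mathrm{KL}\le\frac Km\,\mathbb E_1\#\{t<\tau+m:\ y_t\in D\}+T\iota.$$
The count is at most $m$, and it is zero unless a violation occurs. The right side is therefore at most $K\delta+T\iota$, as before.

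## B Proof for Theorem 2

*Proof of Theorem 2.* Put $\lambda=h/s$ and $Q=e^{\Lambda/100}$. Then $Z\lambda=\Lambda$, $\lambda^2\le\Lambda\le Z^2$ and $n_0=Q^7$. Let $\mathcal K=\{\xi:\|\xi\|\le Z-\lambda/2\}$.

Each plan is tested at most once, so we may draw the noise for all plans in advance. By Lemma 4, with probability at least $1-\delta$ the following hold for every plan.

- **(E1)** All $n$ noise vectors have norm at most $Z$.
- **(E2)** Every point of $\mathcal K$ lies in a ball of radius $r$ that contains at least $n_0$ of the noise vectors.
- **(E3)** The true function $g$ fits.

We work on this event. Let $\mathbf u$ be accepted with witness $\tilde g$, and abbreviate $x_j(\xi)=x_j(\mathbf u,\xi)$.

*Step 1: agreement on the smaller tube.* Let $\xi''\in\mathcal K$, and choose a run $i$ whose noise lies in the ball given by (E2). Then
$$\|x_j^i-x_j(\xi'')\|\le2sr\le h/2.\tag{5}$$
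The group $I_{ij}$ has at least $n_0$ members, all within $4sr$ of $x_j(\xi'')$. Both $g$ and $\tilde g$ fit, so the average of $g-\tilde g$ on this group is at most $\eta/2$ in absolute value. Since $g-\tilde g$ is $2L$-Lipschitz,
$$|g-\tilde g|(x_j(\xi''))\le\eta/2+8Lsr\le\eta.\tag{6}$$

*Step 2: realizing interpolation nodes.* Let $\|\xi\|\le Z$, and let $\xi'$ be its projection onto the ball of radius $Z-\lambda$. Put $x=x_j(\xi)$ and $x'=x_j(\xi')$, so that $\|x-x'\|\le h$. Suppose that $x\ne x'$, and let $v$ be the unit vector from $x'$ to $x$. It is supported on coordinates that hold the outputs $y_1,\dots,y_j$.

For a fixed plan, every output path in $\mathbb R^m$ arises from exactly one noise vector, namely $\xi_i=(y_i-f(x_{i-1}))/\sigma$. Each output appears in at most $d_y$ regressors. So the noise is a Lipschitz function of the path, with constant $(1+L_f\sqrt{d_y})/\sigma=\kappa_0/s$, where $\kappa_0=\kappa/11\ge1$.

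Add $tv$ to the corresponding outputs in the path generated by $\xi'$. This shows that $x'+tv=x_j(\xi'')$ for some $\xi''$ with $\|\xi''-\xi'\|\le\kappa_0|t|/s$. For the nodes $t_i=ih/(2\kappa_0k)$, $0\le i<k$, we get $\xi''\in\mathcal K$. Thus (6) holds at all $k$ nodes.

*Step 3: extrapolation.* On $[0,h]$, the Lagrange basis polynomials of these nodes have total absolute value at most
$$\sum_{i<k}\frac{(2\kappa_0k)^{k-1}}{i!\,(k-1-i)!}=(4\kappa_0)^{k-1}\frac{k^k}{k!}\le(4e\kappa_0)^k\le\kappa^k.$$
By Lemma 1, $|g-\tilde g|(x)\le\kappa^k\eta+\epsilon/4=\epsilon/2$. If $x=x'$, this follows directly from (6).

By (5), applied to $\xi'\in\mathcal K$, the point $x$ is within $2h$ of an observed regressor. Hence $\tilde g(x)\ge\epsilon$, and we conclude that
$$g(x_j(\mathbf u,\xi))\ge\epsilon/2\qquad\text{for all }j\text{ and all }\|\xi\|\le Z.\tag{7}$$
Taking $\xi=0$ gives $\hat U\subseteq U^{\rm true}$.

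*Step 4: safety.* The runs of the seed are safe by (E1) and $R\ge sZ$. Any other tested plan is adjacent to an accepted one. Under equal noise, their safety values differ by at most $\epsilon/2$. So (7) and (E1) show that its runs are safe.

*Step 5: recovery and cost.* For an interior plan, (E1) puts every observed regressor within $sZ$ of its noiseless counterpart. Since $R\ge3sZ\ge sZ+2h$, the true $g$ is a witness by (E3). Every tested interior plan is therefore accepted, and induction along the adjacency graph gives $U^*\subseteq\hat U$. The number of rounds is at most $Nn\le2Ne^{Z^2/2-\Lambda/8}\le e^{Z^2/2}$. ∎

### B.1 Auxiliary lemmas for Theorem 2

*Proof of Lemma 1.* Let the nodes be $t_0,\dots,t_{k-1}$, and let $t\in[0,h]$ be another point. We use the standard remainder formulas [6]. The interpolation error is
$$\big(\phi[t_1,\dots,t_{k-1},t]-\phi[t_0,\dots,t_{k-1}]\big)\prod_{i=1}^{k-1}(t-t_i).$$
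Each divided difference equals $\phi^{(k-1)}(\theta)/(k-1)!$ for some $\theta\in[0,h]$. In the Hölder case, the error is therefore at most $2Lh^\nu=\epsilon/4$.

In the squared exponential case, use $k!\ge(k/e)^k$. The error is at most
$$\frac{h^k}{k!}\sup|\phi^{(k)}|\le\frac{2B(\sqrt2h/\ell)^k}{\sqrt{k!}}\le2B\Big(\frac{\sqrt{2e}}7\Big)^k\le2Be^{-k}\le\frac\epsilon4.\qquad∎$$

**Lemma 4** (Coverage before failure). *For a sufficiently large absolute constant $C_0$, events (E1)–(E3) hold for all plans with probability at least $1-\delta$.*

*Proof.* Let $\Theta=\max\{4m,\ 3Z,\ 1/r,\ \sigma_g/\eta\}$. The definitions give
$$\log\Theta\le C(k\log\kappa+\log A)+\log(\Lambda/m)$$
for an absolute constant $C$. Also $\Lambda/m\ge C_0(k\log\kappa+\log A)\ge C_0$. So for large $C_0$ we have $\Theta^m\le Q$ and $N/\delta\le Q$, and $Q$ exceeds any prescribed absolute constant.

*(E1).* Since $Z^2\ge m$, the Chernoff bound for the chi-square law gives
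$$\mathbb P(\|\xi\|>Z)\le(eZ^2/m)^{m/2}e^{-Z^2/2}\le Qe^{-Z^2/2}.$$
A union bound over $Nn$ runs gives at most $2\delta Q^2e^{-\Lambda/8}\le\delta/3$.

*(E2).* Cover $\mathcal K$ by at most $(3Z/r)^m\le Q^2$ balls of radius $r$ centered in $\mathcal K$. Each ball contains a cube of side $2r/\sqrt m$, and its points have norm at most $Z-\lambda/4$. Its Gaussian measure is therefore at least
$$\Big(\frac r{2\sqrt m}\Big)^me^{-(Z-\lambda/4)^2/2}\ge Q^{-2}e^{-Z^2/2+7\Lambda/32}.$$
Its expected number of runs is at least $Q^{-2}e^{3\Lambda/32}\ge2Q^7=2n_0$. By the binomial Chernoff bound [5], the total failure probability is at most $NQ^2e^{-Q^7/4}\le\delta/3$.

*(E3).* Plans are run open loop, so the groups are independent of the measurement noise. A group of size at least $n_0$ violates the residual bound for $g$ with probability at most
$$2e^{-n_0\eta^2/32\sigma_g^2}\le2e^{-Q^5/32}.$$
There are at most $Nmn\le2\delta Q^2e^{Q^2}$ groups, so the total is at most $\delta/3$. ∎

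## C Proof for Theorem 3 and Proposition 1

We use the following form of Gaussian isoperimetry [4, 12, 18]. If $F:\mathbb R^m\to\mathbb R$ is $1$-Lipschitz and $\theta\ge0$, then
$$\mathbb P(F(\xi)<c)=\Psi(z)\quad\Longrightarrow\quad\mathbb P(F(\xi)<c+\theta)\ge\Psi(z-\theta).\tag{8}$$
We also use $\mathbb P(\|\xi\|>\sqrt m+t)\le e^{-t^2/2}$ for $t\ge0$ [5], and
$$\Psi(z+\theta)\le e^{-\theta z-\theta^2/2}\,\Psi(z),\tag{9}$$
which follows by shifting the density. Throughout this appendix, $\lambda=\epsilon/(Ls)$.

*Proof of Theorem 3(a).* For each plan, the margin $G(\xi)=\min_jg(x_j(\mathbf u,\xi))$ is $Ls$-Lipschitz. Call a plan *good* if $\mathbb P(G<\epsilon)\le\Psi(z_+)$.

An interior plan has near-miss probability at most
$$\mathbb P(s\|\xi\|>R)\le\frac{\delta}{3Nn_+}\le\Psi(z_+).$$
So the seed is good. Moreover, with probability at least $1-\delta/3$, the algorithm accepts the whole initial segment $U^*$.

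Let $i^*$ be the first plan that is not good, with $i^*=\infty$ if all are good. It is accepted with probability at most $e^{-n_+\Psi(z_+)}\le\delta/3$.

Now consider any plan up to and including $i^*$, with margin $G$. It equals or is adjacent to a good plan, whose margin $G'$ satisfies $|G-G'|\le\epsilon/2$. By (8),
$$\mathbb P(G<0)\le\mathbb P(G'<\epsilon/2)\le\Psi(z_++\lambda/2).$$
If $\mathbb P(G<0)$ is positive, write it as $\Psi(z)$, so that $z\ge z_++\lambda/2$. Applying (8) again gives $\mathbb P(G<\epsilon)\ge\Psi(z-\lambda)$. By (9),
$$\mathbb P(G<0)\le e^{-\lambda(z-\lambda/2)}\,\mathbb P(G<\epsilon)\le\frac\delta3\,\mathbb P(G<\epsilon).\tag{10}$$

Multiply (10) by the probability that a given run is executed, and sum over all runs of these plans. At most one executed run is a near miss. So these plans cause a violation with probability at most $\delta/3$.

Outside the three exceptional events, no violation occurs and $U^*\subseteq\hat U$. Every accepted plan then precedes $i^*$, and has violation probability at most $\delta/3$ by (10). ∎

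*Proof of Theorem 3(b).* For $t\ge0$, the Gaussian hazard rate satisfies $-\Psi'(t)/\Psi(t)\le t+1$ [3]. Since $\lambda\le1$,
$$\Psi(z_-+\lambda)/\Psi(z_-)\ge e^{-\lambda(z_-+2)}=4\delta.$$
Let $b$ be the least multiple of $\epsilon/2L$ that is at least $\max\{R,\ s(z_-+\sqrt{2\log m})\}$. By (9),
$$\mathbb P\big(\max_{j<m}y_j>b\big)\le m\Psi(b/s)\le\Psi(z_-).$$
Lemma 5 with $t_0=sz_-$ gives the bound, on a chain of $2Lb/\epsilon+5$ plans.

For the final claim, $R=O(\log(1/\delta))$, so this chain has $O(\log(1/\delta))\le N$ plans for small $\delta$. Both $z_+$ and $z_-$ are asymptotic to $(sL/\epsilon)\log(1/\delta)$, and $\log(1/\Psi(z))\sim z^2/2$. ∎

*Proof of Proposition 1.* In the notation of Lemma 5, part (a) uses $t_0=m\sigma/4$ and $b\ge\max\{R,m\sigma\}$. If every noise variable exceeds $\sigma/2$, their sum exceeds $2t_0$. So $\bar F(2t_0)\ge4^{-m}$. Since $\log\bar F$ is concave and $h\le\sigma/4\le t_0$,
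$$\frac{\bar F(t_0+h)}{\bar F(t_0)}\ge\Big(\frac{\bar F(2t_0)}{\bar F(t_0)}\Big)^{h/t_0}\ge4^{-mh/t_0}\ge\frac14\ge4\delta.$$
Hoeffding's inequality gives $\bar F(t_0)\le e^{-m/32}$, and Lemma 5 proves (a).

For (b), every $t_0\ge0$ satisfies $\bar F(t_0+h)/\bar F(t_0)=e^{-h/\sigma}\ge4\delta$. Since $m=1$, the choice of $b$ does not depend on $t_0$. Let $t_0\to\infty$ in Lemma 5. ∎

### C.1 Auxiliary lemma for Theorem 3

**Lemma 5** (Overshoot). *Consider the setting of Section 5.3 with $\delta\le1/8$. Let $\mathsf P(a,m)$ have independent noise with a symmetric log-concave density. Put $h=\epsilon/L$ and $\bar F(t)=\mathbb P(y_m-u_0>t)$. Suppose that*
$$\bar F(t_0+h)\ge4\delta\,\bar F(t_0)>0.$$
*Let $b\ge R$ be a multiple of $h/2$ with $\mathbb P(\max_{j<m}y_j>b)\le\bar F(t_0)$. On the chain $u_0=0,\ h/2,\dots,b+2h$, with all other inputs zero, every learner needs at least $1/(4\bar F(t_0))$ rounds.*

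*Proof.* Let $g_0=\epsilon$ and $g_1=\min\{\epsilon,\ \epsilon-L(y-b)\}$. The seed is interior under both. The last plan must be accepted under $g_0$. It must be rejected under $g_1$, where its violation probability is at least $1/2$.

Say that a round *crosses* if one of its outputs exceeds $b$. The two experiments have the same law until a crossing. A history without a crossing is a failure under at least one of the two functions. Hence a crossing occurs within $T$ rounds with probability at least $1-2\delta\ge3/4$.

Sums of independent log-concave variables have log-concave tails [10]. So $\bar F(t+h)/\bar F(t)$ is nonincreasing, and for every $t$,
$$\bar F(t)\le\frac{\bar F(t+h)}{4\delta}+\bar F(t_0).$$
Apply this with $t=b-u_0$. Given the past, a round crosses with probability at most
$$\frac{\mathbb P(y_m>b+h)}{4\delta}+2\bar F(t_0).$$

Sum over the rounds up to the first crossing. The events $\{y_m>b+h\}$ in these rounds are disjoint, and each is a violation under $g_1$. Their total probability is at most $\delta$. Therefore $3/4\le1/4+2T\bar F(t_0)$. ∎

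## D Proof of Corollaries 1 and 2

*Proof of Corollary 1.* Put $\mathsf L=\log(1/\epsilon\delta)$. For small $\epsilon$, the hypotheses of Theorems 1(b) and 2 hold, and
$$\log M\ge\mathsf L,\qquad\log A\le2\mathsf L,\qquad\log(N/\delta)\le5\mathsf L.$$
In the Hölder case $k=\lceil\nu\rceil$. In the squared exponential case $\mathsf L/2\le k\le2\mathsf L$. In both cases $\Lambda\le Cm\mathsf L\log\kappa$. Substituting $h$ into Theorem 2 gives the upper bound.

The instance of Theorem 1(b) has $b=O(\mathsf L/\epsilon)$. It therefore has $O(\mathsf L/\epsilon^2)\le N$ candidates for small $\epsilon$. The prefactor $\sigma_g^2/16\epsilon^2$ is at least $1$, so $\log T^*\ge E(s)\ge cs^2\Xi$. ∎

*Proof of Corollary 2.* Here $k$, $h$, $w$ and $M$ are fixed. Each of $\log\kappa$, $\log A$ and $\log N$ is $O(m)$, so $\Lambda=O(m^2)$. Both theorems apply for large $m$. The instance of Theorem 1(b) has $O(m^2s_m^2)\le N$ candidates. Thus
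$$c\,s_m^2\le\log T^*\le C\,m^4s_m^2,$$
with constants independent of $m$. Finally, $\log s_m^2=2m\log|a|+O(1)$. ∎
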